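# FedLine: A Communication-Optimal Method for Quasar-Convex Federated Learning under Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the local objectives in federated learning are $\delta$-similar and their average is convex, $O(\sqrt\kappa)$ communication rounds suffice to reach error $\epsilon$ from distance $R$, where $\kappa=\delta R^2/\epsilon$. We ask whether this rate survives when the average is only $\gamma$-quasar-convex, a standard model of benign nonconvexity that includes star-convexity ($\gamma=1$). Suppose there are $M$ machines, each client evaluates $K$ gradients per round, and the server does polynomial work. We show that

1) a new method, FedLine, needs $O\big(\frac1\gamma\big(\sqrt\kappa+\frac{\kappa^{2/3}}{KM^{1/3}}\big)\big)$ rounds, whatever the smoothness constant $L$;

2) for all randomized algorithms, the first term is necessary, and the second is necessary up to logarithmic factors once $L\ge\delta\kappa^{1/3}$.

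Thus the convex rate is attainable, but it requires $MK^3\gtrsim\sqrt\kappa$ up to logarithms. With two machines and one gradient per round, star-convex problems take $\widetilde\Theta(\kappa^{2/3})$ rounds and are polynomially harder than convex ones.

## 1 Introduction

In federated learning, several machines train one model without pooling their data, and the number of communication rounds is often the dominant cost. Machines that hold similar data have objectives with similar curvature. The server can then use its own objective as a model of the global one and correct it occasionally (Shamir et al., 2014). For convex problems this replaces the smoothness constant $L$ in the round complexity by a similarity constant $\delta$, which can be far smaller. The optimal rate is $\sqrt{\delta R^2/\epsilon}$, and one gradient per client per round attains it (Arjevani and Shamir, 2015; Kovalev et al., 2022).

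Many tractable learning problems are not convex. Under suitable conditions, learning linear dynamical systems and generalized linear models leads to *quasar-convex* objectives (Hardt et al., 2018; Wang and Wibisono, 2023). These satisfy a convexity-type inequality only toward one minimizer. On a single machine they admit the same accelerated dependence on $\epsilon$ as convex functions (Hinder et al., 2020).

The two accelerations do not combine directly. To exploit similarity, one takes proximal steps of size $1/\delta$. For a quasar-convex function, the proximal subproblem is guaranteed to be convex only for steps up to $1/L$, and for longer steps it need not even be quasar-convex (Martínez-Rubio, 2025). This paper removes that obstacle and determines the resulting round complexity.

**Table 1.** Rounds needed for $\mathbb Ef(x)-f^*\le\epsilon$, up to constants. Here $\kappa=\delta R^2/\epsilon$ and $\kappa_L=LR^2/\epsilon$.

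| Algorithm | Rounds | Assumption on $f$ |
|---|---|---|
| Gradient sliding (Kovalev et al., 2022) | $\sqrt\kappa$ | convex |
| Gradient descent (Guminov and Gasnikov, 2017) | $\kappa_L/\gamma$ | quasar-convex |
| Line-search acceleration (Hinder et al., 2020) | $\gamma^{-1}\sqrt{\kappa_L}\log(\kappa_L/\gamma)$ | quasar-convex |
| Continuized acceleration (Wang and Wibisono, 2023) | $\gamma^{-1}\sqrt{\kappa_L}$ | quasar-convex |
| **FedLine (this paper)** | $\gamma^{-1}\big(\sqrt\kappa+\frac{\kappa^{2/3}}{KM^{1/3}}\big)$ | quasar-convex |
| **Lower bound (this paper)** | $\gamma^{-1}\big(\sqrt\kappa+\frac{\kappa^{2/3}}{KM^{1/3}\,\mathrm{polylog}\,\kappa}\big)$ | quasar-convex, $L\ge\delta\kappa^{1/3}$ |

### 1.1 Our contributions

1. We give an accelerated proximal method that allows long steps and needs only a *stationary point* of each nonconvex subproblem. Its round complexity does not depend on $L$, and each message contains $O(1)$ vectors (Theorem 4.1). It converges linearly under strong quasar-convexity (Theorem 4.2).

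2. We prove that $\Omega(\sqrt\kappa/\gamma)$ rounds are necessary for every $K$ (Theorem 5.1). So FedLine is optimal up to a constant when $MK^3\ge\sqrt\kappa$.

3. We prove that the remaining term is also necessary, up to logarithms, jointly in $\kappa,\gamma,K$ and $M$ (Theorem 5.2). Extra local computation therefore reduces the worst-case number of rounds for star-convex objectives, although the optimal convex rate needs none.

### 1.2 Related works

Quasar-convex acceleration has also been studied with stochastic gradients (Fu et al., 2023) and with constraints (Martínez-Rubio, 2025). These rates depend on $L$. The closest work is Tyurin et al. (2026, Table 8). They give a continuized method for strongly quasar-convex sums under similarity, and report that its dependence on the similarity constant is not optimal on the convex subclass.

Our outer loop follows the relative-error proximal framework (Solodov and Svaiter, 1999; Monteiro and Svaiter, 2013) as used by Kovalev et al. (2022). We replace gradients by their averages along segments. Such an average is the mean-value *discrete gradient* of geometric integration (McLachlan et al., 1999). It has been used in optimization by Ehrhardt et al. (2018), Ushiyama et al. (2023) and Cutkosky et al. (2023). We estimate it by stratified sampling (Haber, 1966). To absorb the estimation error we add a descent inequality to a distance inequality, as in the convex analysis of Zhao et al. (2021).

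The lower bounds use several known devices: gated chains and random rotations (Carmon et al., 2020; Arjevani et al., 2023), splitting a chain between machines (Arjevani and Shamir, 2015; Woodworth et al., 2018), and assigning links to random components (see, e.g., Zhou, 2026). The main new ingredient is the star-convex function of Appendix C.3.

## 2 Setup and Notation

We consider
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1M\sum_{i=1}^Mf_i(x)\Big\},\qquad M\ge2,$$
with differentiable $f_i$. Machine 1 is the server and the others are clients. We write $h=f-f_1$ and $u(x)=f(x)-f^*$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A point is $\zeta$-stationary if the gradient there has norm at most $\zeta$.

**Assumption 1 (Quasar-convexity).** There are $\gamma\in(0,1]$, $\mu\ge0$ and a minimizer $x^*$ with $\|x^0-x^*\|\le R$ such that, for all $x$,
$$\langle\nabla f(x),x-x^*\rangle\ge\gamma u(x)+\tfrac{\gamma\mu}2\|x-x^*\|^2 .$$

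**Assumption 2 (Smoothness).** The server's function $f_1$ is $L$-smooth.

**Assumption 3 (Similarity).** The function $h$ is $\delta$-smooth, and for all $x,x'$,
$$\frac1M\sum_{i=1}^M\|\nabla(f_i-f)(x)-\nabla(f_i-f)(x')\|^2\le\delta^2\|x-x'\|^2 .$$

Assumption 3 holds in particular if every $f_i-f$ is $\delta$-smooth. No individual $f_i$ has to be quasar-convex. Throughout, $\mu\le\delta\le L$ and $\epsilon\le\delta R^2$, and the parameters are known.

**Algorithms.** A query by machine $i$ returns $f_i(x)$ and $\nabla f_i(x)$. In a round, the server makes queries and broadcasts a message. Each client then makes at most $K$ adaptive queries and replies. After the last round, the server may make further queries and then outputs a point. The machines share random bits, and $Q$ bounds the expected total number of server queries. Our lower bounds do not restrict message sizes or the location of queries.

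## 3 The FedLine Algorithm

For a function $\varphi$, define its average gradient on the segment from $y$ to $y+p$:
$$\overline\nabla\varphi(y,p)=\int_0^1\nabla\varphi(y+tp)\,dt .$$

One round gives an unbiased estimate of $\overline\nabla h(y,p)$. The server broadcasts $(y,p)$. Client $i$ draws independent nodes $t_{i,j}$, uniform on $[\frac{j-1}K,\frac jK]$, and returns the mean of its $K$ gradients $\nabla f_i(y+t_{i,j}p)$. The server evaluates $\nabla f_1$ at the same points and forms
$$\mathrm{Corr}(y,p)=\frac1{MK}\sum_{i=2}^M\sum_{j=1}^K\nabla(f_i-f_1)(y+t_{i,j}p).$$

**Algorithm 1 (FedLine).** The inputs are $x^0$, $\lambda,\zeta>0$ and integers $B,J,T$. All random draws are independent.

*Warm start.* For $j=0,\dots,J-1$:

1. Collect $\nabla f(x^j)$. On the server, find a $\zeta$-stationary point $a^j$ of $f_1(x)+\langle\nabla h(x^j),x\rangle+\frac\lambda2\|x-x^j\|^2$.
2. Collect $\nabla f(a^j)$ and set $x^{j+1}=x^j-\nabla f(a^j)/\lambda$.

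Set $y^0=z^0=a^j$ for a uniformly random $j$, and $\nu_0=\lambda$.

*Main loop.* For $r=0,\dots,T-1$, with $(y,z,\nu)=(y^r,z^r,\nu_r)$:

3. Set $\beta=\sqrt{\nu/\lambda}$, $\theta=\gamma\beta/2$ and $v=\beta(z-y)$. Obtain $H=\mathrm{Corr}(y,v)$.
4. With $s_j=(j-\frac12)/B$, find on the server a $\zeta$-stationary point $p$ of
$$\Psi(p)=\frac1B\sum_{j=1}^B\frac{f_1(y+s_jp)-f_1(y)}{s_j}+\langle H,p\rangle+\frac\lambda2\|p-v\|^2 .$$
5. Draw $t_j$ uniformly from $[\frac{j-1}B,\frac jB]$ and set $G=\mathrm{Corr}(y,p)+\frac1B\sum_j\nabla f_1(y+t_jp)$.
6. Draw $\tau$ uniformly from $[0,1]$. Let $y^{r+1}$ be whichever of $y+p$ and $y+\tau p$ has the smaller value of $f$.
7. Set $\tilde z=z-G/(\lambda\beta)$ and
$$z^{r+1}=\frac{\nu\tilde z+\theta\mu(y+p/2)}{\nu+\theta\mu},\qquad \nu_{r+1}=\frac{\nu+\theta\mu}{1+\theta}.$$

*Output* $y^T$.

The server solves Steps 1 and 4 by gradient descent with step size $1/(L+\lambda)$, started at $x^j$ and at $0$ respectively. The algorithm uses at most $2J+4T$ rounds.

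The intuition is as follows. Accelerated methods use convexity twice, once toward $x^*$ and once between consecutive iterates. Quasar-convexity supplies only the first inequality. For the segment average, the second is an identity:
$$\langle\overline\nabla f(y,p),p\rangle=f(y+p)-f(y).\tag{1}$$
So we would like to solve $\overline\nabla f(y,p)+\lambda(p-v)=0$. The map $p\mapsto\overline\nabla f(y,p)$ is itself a gradient, namely that of $\int_0^1t^{-1}(f(y+tp)-f(y))\,dt$. The equation therefore asks only for a stationary point, and any stationary point will do. Step 4 solves it with the contribution of $h$ frozen at the predicted step $v$.

Sampling adds noise of variance $O(\sigma^2\|p\|^2)$, where
$$\sigma^2:=\frac{\delta^2}{MK^3}.$$
The momentum is damped at rate $\beta$, which absorbs this noise when $\beta\lambda^2\gtrsim\sigma^2$. This condition produces the exponent $2/3$.

## 4 FedLine in the Quasar-Convex Setting

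Let $\nu_*=\max\{\mu,\epsilon/(8R^2)\}$ and choose
$$\lambda=\max\big\{2\delta,\,16(\sigma^4/\nu_*)^{1/3}\big\},\qquad B=\lceil L/\sigma\rceil,\qquad J=\lceil1/\gamma\rceil .$$
The values $\theta_r$ of $\theta$ are deterministic. Put $\Gamma_r=\prod_{j<r}(1+\theta_j)^{-1}$. Let $T$ be the first index with $8\lambda R^2\Gamma_T\le\epsilon$, and set $\zeta^2=\lambda\epsilon/(8(T+J))$.

### 4.1 General quasar-convex objectives

**Theorem 4.1 (Convergence for $\mu=0$).** Under Assumptions 1–3, FedLine with these parameters satisfies $\mathbb Eu(y^T)\le\epsilon$ and uses
$$O\Big(\frac1\gamma\Big(\sqrt\kappa+\frac{\kappa^{2/3}}{KM^{1/3}}\Big)\Big)$$
rounds. The expected number of server queries is polynomial in $\kappa_L,1/\gamma,M,K$ and does not depend on $d$.

For $K\ge\kappa^{1/6}/M^{1/3}$ the bound is $O(\sqrt\kappa/\gamma)$. This improves the earlier quasar-convex rates in Table 1 by a factor of at least $\sqrt{L/\delta}$. If $M\ge\sqrt\kappa$, one gradient per client per round is enough.

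### 4.2 Strongly quasar-convex objectives

**Theorem 4.2 (Convergence for $\mu>0$).** If $\mu>0$, the conclusions of Theorem 4.1 hold with the round bound
$$O\Big(\frac1\gamma\Big(\sqrt{\frac\delta\mu}+\frac{(\delta/\mu)^{2/3}}{KM^{1/3}}\Big)\log(2\kappa)\Big).$$

For $\gamma=1$ and $MK^3\ge\sqrt{\delta/\mu}$, this is the rate that Kovalev et al. (2022) obtain under strong convexity.

## 5 Lower Bounds

In this section $\mu=0$ and $x^0=0$, and $c_0,C_0>0$ are absolute constants. An algorithm is *$\epsilon$-accurate* if its output has expected error at most $\epsilon$ on every instance satisfying Assumptions 1–3. Both theorems hold for every budget $Q\ge1$, in every dimension
$$d\ge\mathrm{poly}(\kappa,1/\gamma)\cdot\log(QMK).$$

### 5.1 Any number of local queries

**Theorem 5.1.** If $\kappa\ge C_0$, every $\epsilon$-accurate randomized algorithm uses at least $c_0\sqrt\kappa/\gamma$ rounds.

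### 5.2 A limited number of local queries

**Theorem 5.2.** Let $k_*=\min\{\kappa^{2/3}/M^{1/3},\sqrt{\kappa_L}\}$. If $k_*\ge C_0$, every $\epsilon$-accurate randomized algorithm uses at least
$$\frac{c_0\,k_*}{\gamma K\log^{C_0}k_*}$$
rounds.

In a usual chain, moving along one hidden direction exposes the next. Our construction selects the exposed direction by a pointer that depends on the total movement in all known directions. The terms that expose directions can then be much smoother than $f$, and only those terms are withheld from the server.

If $L\ge\delta\kappa^{1/3}$, then $k_*=\kappa^{2/3}/M^{1/3}$. If also $k_*<C_0$, this term is dominated by the bound of Theorem 5.1. Combining the three theorems gives our main result.

**Corollary 5.3.** Let $\kappa\ge C_0$ and $L\ge\delta\kappa^{1/3}$. For all $M\ge2$, $K\ge1$ and $\gamma\in(0,1]$, the dimension-free minimax round complexity with polynomial server work is
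$$\widetilde\Theta\Big(\frac1\gamma\Big(\sqrt\kappa+\frac{\kappa^{2/3}}{KM^{1/3}}\Big)\Big),$$
where $\widetilde\Theta$ hides only powers of $\log\kappa$.

If $f$ is convex, then $f_1+\frac\delta2\|\cdot\|^2$ is convex, and gradient sliding needs $O(\sqrt\kappa)$ rounds with $K=1$. So at $\gamma=1$ the second term is caused solely by replacing convexity with star-convexity.

## 6 Conclusion

Acceleration under similarity extends to quasar-convex objectives. FedLine attains the optimal $O(\sqrt\kappa/\gamma)$ rounds when $MK^3\ge\sqrt\kappa$, and it is optimal up to logarithms for smaller local budgets when $L\ge\delta\kappa^{1/3}$. We have not optimized the server's work. We also leave open the logarithmic gap, the full trade-off for smaller $L$, and matching lower bounds for $\mu>0$.

# Appendices

## A Technical Lemmas

If $G=e+\lambda q$, then expanding $\|e\|^2$ gives
$$\langle G,q\rangle-\frac{\|G\|^2}{2\lambda}=\frac{\lambda^2\|q\|^2-\|e\|^2}{2\lambda}.\tag{2}$$
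We also use the standard guarantee for gradient descent. On an $L'$-smooth function with initial gap $\Delta$, it finds a $\zeta$-stationary point within $1+2L'\Delta/\zeta^2$ gradient evaluations.

**Lemma A.1 (Stratified sampling).** Let $\varphi_i:[0,1]\to\mathbb R^d$ satisfy $\sum_i\|\varphi_i(t)-\varphi_i(t')\|^2\le C^2|t-t'|^2$. Let $t_{i,j}$ be independent and uniform on $[\frac{j-1}K,\frac jK]$. Then $X=\frac1K\sum_{i,j}\varphi_i(t_{i,j})$ has mean $\sum_i\int_0^1\varphi_i$, and $\mathbb E\|X-\mathbb EX\|^2\le C^2/(12K^3)$.

*Proof.* The mean is immediate. For independent uniform $t,t'$ in the $j$-th cell,
$$\sum_i\mathrm{Var}\,\varphi_i(t_{i,j})=\tfrac12\mathbb E\sum_i\|\varphi_i(t)-\varphi_i(t')\|^2\le \frac{C^2}{12K^2}.$$
Sum over the $K$ cells and divide by $K^2$. ∎

**Lemma A.2 (Hidden frame).** Let $U\in\mathbb R^{d\times N}$ be uniformly random with orthonormal columns $U_j$. A procedure with independent randomness adaptively requests columns of $U$ and names at most $n_0$ points of norm at most $3\sqrt N$. Suppose $d\ge N+18N\eta^{-2}\log(40Nn_0)$. Then, with probability at least $19/20$, every named point $x$ satisfies $|\langle U_j,x\rangle|<\eta$ for all columns not requested before $x$ was named.

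*Proof.* By induction on the requests, the unrequested columns are conditionally a uniform frame in the orthogonal complement of the requested ones. The spherical cap bound (Ball, 1997) says that a uniform unit vector $\xi\in\mathbb R^m$ satisfies $\mathbb P(|\langle\xi,x\rangle|\ge\eta)\le2e^{-m\eta^2/(2\|x\|^2)}$. Apply it with $m\ge d-N$ and take a union bound over $Nn_0$ pairs. ∎

## B Missing Proofs in Section 4

**Lemma B.1 (Warm start).** We have $\|x^j-x^*\|^2\le2R^2$ for all $j$, and $\mathbb E[2u(y^0)+\frac\lambda2\|y^0-x^*\|^2]\le8\lambda R^2$.

*Proof.* Put $q=x^j-a^j$ and $e=\nabla f(a^j)-\lambda q$. Stationarity and similarity give $\|e\|\le\zeta+\delta\|q\|$, so $\|e\|^2\le2\zeta^2+\lambda^2\|q\|^2/2$. By (2) and Assumption 1,
$$\tfrac\lambda2\|x^{j+1}-x^*\|^2\le\tfrac\lambda2\|x^j-x^*\|^2-\gamma u(a^j)-\tfrac\lambda4\|x^j-a^j\|^2+\zeta^2/\lambda .$$
Sum this and use $J\zeta^2/\lambda\le\lambda R^2/2$. We get $\|x^j-x^*\|^2\le2R^2$, $\|x^j-a^j\|\le2R$ and $\gamma\sum_ju(a^j)\le\lambda R^2$. Hence $\mathbb Eu(y^0)\le\lambda R^2$ and $\|y^0-x^*\|^2\le12R^2$. ∎

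In the next three lemmas we fix an iteration and condition on $(y,z)$. We write $y^+,z^+,\nu^+$ for the next iterates, and
$$\bar G=\overline\nabla f(y,p),\qquad m=y+p/2,\qquad q=v-p,\qquad e=G-\lambda q .$$
Given $H$ and $p$, the vector $G$ has mean $\bar G$. Also $\mu\le\nu\le\lambda$ by induction, so $\beta\le1$.

**Lemma B.2 (Segment inequalities).** With $\mathbb E_\tau$ the expectation over $\tau$,
$$\langle\bar G,p\rangle\ge\mathbb E_\tau u(y^+)-u(y),$$
$$\langle\bar G,p+\beta(y-x^*)\rangle\ge(1+2\theta)\mathbb E_\tau u(y^+)-u(y)+\theta\mu\|m-x^*\|^2 .$$

*Proof.* Let $\phi(t)=u(y+tp)$ and $\bar\phi=\int_0^1\phi$. Step 6 ensures $\mathbb E_\tau u(y^+)\le\min\{\phi(1),\bar\phi\}$, so the first claim follows from (1).

Assumption 1 at $y+tp$ reads
$$\langle\nabla f(y+tp),y-x^*\rangle+t\phi'(t)\ge\gamma\phi(t)+\tfrac{\gamma\mu}2\|y+tp-x^*\|^2 .$$
Integrate, using $\int_0^1t\phi'(t)\,dt=\phi(1)-\bar\phi$ and Jensen's inequality:
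$$\langle\bar G,y-x^*\rangle\ge(1+\gamma)\bar\phi-\phi(1)+\tfrac{\gamma\mu}2\|m-x^*\|^2 .$$
Multiply by $\beta$ and add (1). The coefficients of $\phi(1)$ and $\bar\phi$ become $1-\beta$ and $\beta(1+\gamma)$. They are nonnegative and sum to $1+2\theta$. ∎

**Lemma B.3 (Residual).** $\mathbb E\|e\|^2\le4\zeta^2+2\sigma^2\mathbb E\|p\|^2+2\delta^2\mathbb E\|q\|^2$.

*Proof.* We have $f_i-f_1=(f_i-f)+h$ and $\sum_i(f_i-f)=0$. So Assumption 3 gives
$$\frac1M\sum_i\|\nabla(f_i-f_1)(x)-\nabla(f_i-f_1)(x')\|^2\le2\delta^2\|x-x'\|^2.$$
By Lemma A.1 and $B\ge L/\sigma$,
$$\mathbb E\|H-\overline\nabla h(y,v)\|^2\le\tfrac{\sigma^2}6\|v\|^2,\qquad\mathbb E\|G-\bar G\|^2\le\big(\tfrac16+\tfrac1{12}\big)\sigma^2\mathbb E\|p\|^2 .$$
Next,
$$\begin{aligned}\bar G-\lambda q={}&\nabla\Psi(p)+\Big[\overline\nabla f_1(y,p)-\frac1B\sum_j\nabla f_1(y+s_jp)\Big]\\&+\big[\overline\nabla h(y,p)-\overline\nabla h(y,v)\big]+\big[\overline\nabla h(y,v)-H\big].\end{aligned}$$
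The first three terms have norms at most $\zeta$, $\sigma\|p\|/4$ and $\delta\|q\|/2$. The error $G-\bar G$ is conditionally centered, and $\|v\|^2\le2\|p\|^2+2\|q\|^2$. Therefore
$$\mathbb E\|e\|^2\le4\zeta^2+\big(\tfrac14+\tfrac14+\tfrac43\big)\sigma^2\mathbb E\|p\|^2+\big(\delta^2+\tfrac43\sigma^2\big)\mathbb E\|q\|^2 .$$
The claim follows from $\sigma^2\le\delta^2/2$. ∎

Define the potential
$$\Phi=2u(y)+\tfrac\nu2\|z-x^*\|^2+\tfrac\nu2\|z-y\|^2 .$$

**Lemma B.4 (One iteration).** If $\beta\lambda^2\ge64\sigma^2$, then $(1+\theta)\mathbb E\Phi^+\le\Phi+8\zeta^2/\lambda$.

*Proof.* Let $D=(\lambda^2\|q\|^2-\|e\|^2)/(2\lambda)$. Since $\nu=\lambda\beta^2$ and $\beta(z-y)=p+q$, identity (2) gives, for every $x$,
$$\tfrac\nu2\|\tilde z-x\|^2=\tfrac\nu2\|z-x\|^2-\langle G,p+\beta(y-x)\rangle-D .$$
Add the cases $x=x^*$ and $x=y$, take expectations and apply Lemma B.2:
$$\mathbb E\Big[(2+2\theta)u(y^+)+\tfrac\nu2\|\tilde z-x^*\|^2+\tfrac\nu2\|\tilde z-y\|^2+\theta\mu\|m-x^*\|^2\Big]\le\Phi-2\mathbb ED.\tag{3}$$

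Write $y^+=y+\hat\tau p$, so that $\tau\le\hat\tau\le1$. Let $w=\beta(\tilde z-y)=p-e/\lambda$. Then $\beta(\tilde z-y^+)=(1-\beta\hat\tau)w-\beta\hat\tau e/\lambda$, and convexity of the squared norm gives
$$\beta^2\|\tilde z-y^+\|^2\le(1-\beta\tau)\|w\|^2+\beta\|e\|^2/\lambda^2 .$$
The variable $\tau$ is independent of $w$, and $\|w\|^2\ge\|p\|^2/2-\|e\|^2/\lambda^2$. Hence
$$\mathbb E\,\tfrac\nu2\|\tilde z-y^+\|^2\le\mathbb E\Big[\tfrac\nu2\|\tilde z-y\|^2-\tfrac{\beta\lambda}8\|p\|^2+\tfrac3{4\lambda}\|e\|^2\Big].\tag{4}$$

By Step 7 and convexity, $(1+\theta)\nu^+\|z^+-x\|^2\le\nu\|\tilde z-x\|^2+\theta\mu\|m-x\|^2$ for every $x$. Apply this with $x=x^*$ and $x=y^+$, and note that $\frac{\theta\mu}2\|m-y^+\|^2\le\frac{\beta\lambda}{16}\|p\|^2$. Together with (3) and (4), this yields
$$(1+\theta)\mathbb E\Phi^+\le\Phi+\mathbb E\Big[\tfrac2\lambda\|e\|^2-\lambda\|q\|^2-\tfrac{\beta\lambda}{16}\|p\|^2\Big].$$
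Insert Lemma B.3. The coefficient of $\|q\|^2$ is nonpositive because $\lambda\ge2\delta$. That of $\|p\|^2$ is nonpositive because $\beta\lambda^2\ge64\sigma^2$. ∎

**Proof of Theorems 4.1 and 4.2.**

*Accuracy.* Step 7 gives $\nu_r=\mu+(\lambda-\mu)\Gamma_r\ge\max\{\mu,\lambda\Gamma_r\}$. For $r<T$ this is at least $\nu_*$, so $\beta_r\lambda^2\ge\sqrt{\nu_*}\lambda^{3/2}\ge64\sigma^2$. By Lemmas B.1 and B.4, for all $r\le T$,
$$\mathbb E\Phi_r\le8\lambda R^2\Gamma_r+8r\zeta^2/\lambda\le8\lambda R^2\Gamma_r+\epsilon .\tag{5}$$
In particular $2\mathbb Eu(y^T)\le2\epsilon$.

*Rounds.* For $\theta\le\frac12$ we have $\sqrt{1+\theta}\ge1+2\theta/5$. Since $\beta_r\ge\sqrt{\Gamma_r}$, it follows that $\Gamma_{r+1}^{-1/2}\ge\Gamma_r^{-1/2}+\gamma/5$. Thus
$$T\le1+\frac5\gamma\sqrt{\frac{8\lambda R^2}\epsilon}\le1+\frac5\gamma\max\Big\{4\sqrt\kappa,\ \frac{16\kappa^{2/3}}{KM^{1/3}}\Big\}.$$
If $\mu>0$, then also $\beta_r\ge\sqrt{\mu/\lambda}$, so $T\le1+\frac3\gamma\sqrt{\lambda/\mu}\,\log(8\lambda R^2/\epsilon)$. Here $\sqrt{\lambda/\mu}\le\max\{\sqrt{2\delta/\mu},4(\sigma/\mu)^{2/3}\}$ and $\lambda R^2/\epsilon\le32\kappa^{4/3}$. Both round bounds follow.

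*Server work.* Up to an additive constant, the objective in Step 1 majorizes $f$ and equals it at $x^j$. Its initial gap is therefore at most $u(x^j)\le(L+\delta)R^2$.

For Step 4, the identity $f_1=f-h$ gives
$$f_1(y+sp)-f_1(y)\ge-u(y)-s\langle\nabla h(y),p\rangle-\tfrac\delta2s^2\|p\|^2 .$$
Using $1/s_j\le2B$, $\|p-v\|^2\ge\|p\|^2/2-\|v\|^2$ and $\lambda\ge2\delta$, we obtain
$$\Psi(0)-\inf\Psi\le2Bu(y)+\lambda\|v\|^2+\tfrac2\lambda\|H-\nabla h(y)\|^2 .$$
Since $\mathbb E\|H-\nabla h(y)\|^2\le\delta^2\|v\|^2/3$, the expected gap is at most $3B\,\mathbb E\Phi_r$, which (5) bounds. Both subproblems are $(L+\lambda)$-smooth, and one gradient of $\Psi$ costs $B$ queries. The gradient descent guarantee now gives the polynomial bound. ∎

## C Missing Proofs in Section 5

Auxiliary symbols in this appendix are independent of those in Appendix B.

### C.1 Common ingredients

Fix a $C^\infty$ step function $S$ with $S=0$ on $(-\infty,0]$, $S(t)+S(1-t)=1$ and $0\le S'\le2$. Define
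$$\pi(t)=\int_{-\infty}^tS(s)\,ds,\qquad c(t)=\int_0^tS(3-|s|)\,ds,\qquad c_\eta(t)=\eta\,c(t/\eta).$$
Then $\pi(t)=t-\frac12$ for $t\ge1$. The function $c$ is odd and nondecreasing, equals $t$ on $[-2,2]$, and equals $\frac52$ on $[3,\infty)$.

The minimizer will be the all-ones vector $\mathbf 1$. Write
$$\mathcal D\varphi(x)=\langle\nabla\varphi(x),\mathbf 1-x\rangle .$$
This operator obeys the product and chain rules. A function $F\ge0$ with $F(\mathbf 1)=0$ is $\gamma$-quasar-convex about $\mathbf 1$ exactly when $-\mathcal DF\ge\gamma F$.

Negative coordinates are handled by $W(x)=7\eta^{-1}\sum_j(-\eta-x_j)_+^2$. The quantity $-\mathcal DW=14\eta^{-1}\sum_j(-\eta-x_j)_+(1-x_j)$ is at least $2W$, and at least $14\,\#\{j:x_j\le-2\eta\}$. Hence
$$-\mathcal DW\ge W+7\,\#\{j:x_j\le-2\eta\}.\tag{6}$$

Let $U$ be as in Lemma A.2. For $\varphi:\mathbb R^N\to\mathbb R$ put $\varphi^U(x)=\chi(x)\varphi(U^\top x)$, where $\chi(x)=S(3-\|x\|/\sqrt N)$.

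**Lemma C.1 (Embedding).**

(i) Suppose the functions $\varphi_i$ and their gradients vanish at $\mathbf 1$, and $\sum_i\|\nabla\varphi_i(x)-\nabla\varphi_i(x')\|^2\le L_0^2\|x-x'\|^2$. Then the $\varphi_i^U$ satisfy the same inequality with $O(L_0)$ in place of $L_0$.

(ii) Suppose $F\ge0$ is $L_0$-smooth, $F(\mathbf 1)=0$ and $-\mathcal DF\ge\gamma F$. Let $q(x)=64L_0(\|x\|-\sqrt N)_+^2$, which is $128L_0$-smooth. Then $f=F^U+q$ is $\gamma$-quasar-convex about $x^*=U\mathbf 1$, with minimum $0$. Moreover, $f(x)\ge F(U^\top x)$ if $\|x\|\le2\sqrt N$, and $f(x)\ge F(0)$ otherwise.

*Proof.* (i) On the ball $\|x\|\le3\sqrt N$ we have $\|U^\top x-\mathbf 1\|\le4\sqrt N$. So the stacked values have norm at most $8L_0N$, and the stacked gradients have norm at most $4L_0\sqrt N$. Also $\|\nabla\chi\|\le2/\sqrt N$ and $\|\nabla^2\chi\|=O(1/N)$. The product rule gives the claim on the ball. The gradients vanish on its boundary and outside it.

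(ii) Since $\|x^*\|=\sqrt N$, we have $\langle\nabla q,x-x^*\rangle\ge2q$. Where $\nabla\chi\ne0$ we have $2\sqrt N\le\|x\|\le3\sqrt N$, and so
$$F(U^\top x)\,|\langle\nabla\chi,x-x^*\rangle|\le64L_0N\le q .$$
Thus $\langle\nabla f,x-x^*\rangle\ge\gamma F^U+q\ge\gamma f$ everywhere. Finally, $\chi=1$ for $\|x\|\le2\sqrt N$, and otherwise $q\ge64L_0N\ge F(0)$. ∎

Each proof below builds $F=\frac1M\sum_iF_i$ on $\mathbb R^N$ and sets $f_i=F_i^U+q$. At the end we rescale to $\alpha f_i(\sqrt Nx/R)$. This puts the minimizer at distance $R$ and multiplies the smoothness and similarity constants by $\alpha N/R^2$.

**Simulation.** We stop the server after $20Q$ queries, which changes the output with probability at most $1/20$. We then run the algorithm against a simulator of the kind in Lemma A.2.

The simulator names every query point of norm at most $3\sqrt N$, and likewise the output. Queries of larger norm are answered exactly from $q$. Any other query to machine $i$ is answered from $\chi(x)F_i((U^\top x)_A)+q(x)$. Here $A$ is the set of columns requested by the time of the answer, and the subscript sets all other coordinates to zero.

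Call a run *clean* if the conclusion of Lemma A.2 holds. We will check that, in a clean run, $F_i(x')=F_i(x'_A)$ for all $x'$ near $U^\top x$. The simulated and real executions then coincide. In both proofs $N$ and $1/\eta$ are polynomial in $\kappa$ and $1/\gamma$, which gives the stated dimension.

### C.2 Proof of Theorem 5.1

Let $\eta\le1/100$ and $N=\lfloor1/(10\gamma\eta)\rfloor$. With $x_0:=1$, define
$$E_j(x)=5\eta-S(x_{j-1}/\eta-1)\big(c_\eta(x_j)+\tfrac52\eta\big)\in[0,5\eta],\qquad F=W+\sum_{j=1}^NE_j .$$

*Quasar-convexity.* Both factors in the product are nonnegative, nondecreasing, and constant beyond $3\eta$. So $\mathcal DE_j\le0$.

Suppose some $x_j\le2\eta$, and take the first such $j$. Either $x_j\le-2\eta$ and (6) applies, or $-\mathcal DE_j\ge1-2\eta$. In both cases $-\mathcal DF\ge W+\frac12\ge\gamma F$.

Otherwise $W=0$, and $E_j=\int_{x_j}^\infty c_\eta'\le\eta c_\eta'(x_j)\le-\mathcal DE_j$ for every $j$. So again $-\mathcal DF\ge\gamma F$.

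*Splitting.* Divide the machines into an odd and an even group, of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. A machine in group $I$ receives $W$ plus $M/|I|\le3$ times the sum of the $E_j$ of its parity. By Lemma C.1, every $f_i$ is $O(1/\eta)$-smooth.

*Information.* An algorithm with $T$ rounds has $2T+1$ phases in which the machines work in isolation. Phase $r$ starts with columns $1,\dots,r-1$ requested. We first simulate the machines that do not hold $E_r$. We then request column $r$ and simulate the others.

The link $E_j$ is constant where $|x_{j-1}|<\eta$, and $W$ ignores coordinates in $(-\eta,\eta)$. So all answers in a clean run are exact.

If $T\le N/8$, at most $N/2$ columns are requested. At a named output of a clean run, at least $N/4$ links then equal $5\eta$. By Lemma C.1(ii), the error is at least $\eta N$ with probability at least $9/10$.

*Scaling.* Take $\alpha=2\epsilon/(\eta N)$. The expected error then exceeds $\epsilon$ for some fixed $U$. Every scaled $f_i$ is $O(\epsilon/(\eta^2R^2))$-smooth. For $\eta=C/\sqrt\kappa$ with a large constant $C$, this is at most $\delta/2$, so Assumptions 2 and 3 hold. Hence $T>N/8=\Omega(\sqrt\kappa/\gamma)$. ∎

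### C.3 The pointer function

Let $k$ exceed a large absolute constant, and put
$$\ell=\lceil\log_2k\rceil+2,\qquad\Lambda=800\ell,\qquad\eta=\frac1{\Lambda^3k}.$$
From here on, $X\lesssim Y$ means $X\le\Lambda^{O(1)}Y$.

**Lengths.** Let $r(t)=\eta\pi(t/\eta-1)/(1-\frac32\eta)$ and $a(t)=(1-r(t))_+^3$. The function $r$ is convex, vanishes for $t\le\eta$, is affine for $t\ge2\eta$, and has $r(1)=1$. For $x\in\mathbb R^k$ put $a_j=a(x_j)$ and $v_j=-\mathcal Da_j$. Convexity gives $r'(t)(1-t)\le1-r(t)$, with equality for $t\ge2\eta$. Hence
$$0\le v_j\le3a_j,\qquad v_j=3a_j\ \text{ if }x_j\ge2\eta.\tag{7}$$
Let $Z=\sum_j(1-a_j)$ and $V=\mathcal DZ=\sum_jv_j\le3k$.

**Pointer.** Lay intervals of lengths $a_1,\dots,a_k$ end to end, and place a pointer at $1+\Lambda Z$. Define
$$t_j=1+\Lambda Z-\sum_{i\le j}a_i,\qquad p_j=\pi(t_{j-1})-\pi(t_j),\qquad w_j=S(t_{j-1})^2-S(t_j)^2 .$$
Thus $p_j$ measures how much of interval $j$ the pointer has passed, and $w_j$ measures whether the pointer is there now. Since $t_{j-1}-t_j=a_j$,
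$$S(t_j)a_j\le p_j\le a_j,\qquad0\le w_j\le\min\{4p_j,\ 2(S(t_{j-1})-S(t_j))\}.\tag{8}$$
Also $\sum_jw_j\le1$, with equality if $t_k\le0$. From $\mathcal Dt_j=\Lambda V+\sum_{i\le j}v_i$, (7) and (8), we get
$$\mathcal Dp_j=(S(t_{j-1})-S(t_j))\,\mathcal Dt_{j-1}-S(t_j)v_j\ge\tfrac12\Lambda Vw_j-3p_j.\tag{9}$$

**Scales.** For $l=0,\dots,\ell-1$ let
$$\psi_l(t)=2^{-l}c\big(2^l\Lambda\eta\,\pi(t/\eta-2)\big),\qquad m_l=\sum_jp_j\psi_l(x_j).$$
The function $\psi_l$ takes values in $[0,\frac522^{-l}]$, vanishes for $t\le2\eta$, and satisfies $\mathcal D\psi_l\ge0$. By (7) and (8),
$$m_l\le2^{-l}V,\qquad m_{\ell-1}\le2.\tag{10}$$
Let $t\ge3\eta$. If the argument of $c$ is at most $2$, then $\psi_l'(t)=\Lambda$ and $t\le\frac12$. Therefore
$$\mathcal D\psi_l(t)\ge\Lambda/2\quad\text{or}\quad\psi_l(t)\ge2^{1-l}\qquad(t\ge3\eta).\tag{11}$$

**Progress.** Finally, define
$$z=\frac{20\Lambda Z}k,\qquad X=\sum_lc(m_l)+\Lambda\sum_jw_jc_{2\eta}(x_j),\qquad P=z+\frac X{8\ell}.$$

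**Lemma C.2.** Everywhere, $|P-z|\le\frac12$, $\mathcal Dz\ge0$ and $\mathcal DP\ge-2$. If $z\le10$ and all $x_j>-2\eta$, then $\mathcal DP\ge5$.

*Proof.* The first two claims follow from $|X|\le\frac52\ell+5\Lambda\eta\le4\ell$ and $V\ge0$.

With $\Theta=S^2$ we have $\mathcal Dw_j=(\Theta'(t_{j-1})-\Theta'(t_j))\mathcal Dt_{j-1}-\Theta'(t_j)v_j$. The sequence $t_j$ is monotone and $\Theta'$ has bounded variation, so $\sum_j|\mathcal Dw_j|=O(\Lambda k)$. Consequently, for large $k$,
$$\Lambda\sum_j|\mathcal Dw_j|\,|c_{2\eta}(x_j)|=O(\Lambda^2k\eta)\le1.$$
Using (8), (9) and $m\,c'(m)\le3$, we obtain
$$\mathcal DX\ge-10\ell+\sum_lc'(m_l)\sum_jw_j\Big[\frac{\Lambda V}2\psi_l(x_j)+\frac14\mathcal D\psi_l(x_j)\Big]+\Lambda\sum_jw_jc_{2\eta}'(x_j)(1-x_j).\tag{12}$$
Every summand is nonnegative, so $\mathcal DP\ge-2$.

Now assume $z\le10$ and all $x_j>-2\eta$. Then $t_k=1+(\Lambda+1)Z-k\le0$, so $\sum_jw_j=1$. Let $\omega=\sum_{j:x_j\ge3\eta}w_j$.

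If $\omega<\frac12$, the last term of (12) is at least $\Lambda/4$.

If $\omega\ge\frac12$, then (7) and (8) give $V\ge\frac34\omega\ge\frac38$. Let $l$ be the least index with $m_l\le2$, so that $c'(m_l)=1$. If $l\ge1$, then $m_{l-1}>2$, and (10) gives $V\ge2^l$. So $V\ge\frac382^l$ in either case. By (11), the bracket in (12) is at least $\Lambda/8$ for every $j$ with $x_j\ge3\eta$. Scale $l$ therefore contributes at least $\Lambda/16$.

In both cases $\mathcal DX\ge\Lambda/16-10\ell=40\ell$, and so $\mathcal DP\ge5$. ∎

**Lemma C.3.** The gradients of $P,z,w_j$ have norm $\lesssim\sqrt k$, and their Hessians have operator norm $\lesssim k$.

*Proof.* We have $|a'|=O(1)$ and $|a''|\lesssim k$. The Hessians of $t_j$ and $z$ are diagonal, so the bounds hold for $t_j$ and $z$, and hence for $w_j$.

Each of $m_l$ and $\sum_jw_jc_{2\eta}(x_j)$ has the form $\sum_j\phi(t_j,x_j)$, where
$$\phi(t,s)=(\Theta(t+a(s))-\Theta(t))\,\psi(s).$$
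Here $\Theta\in\{\pi,S^2\}$, $|\psi|,|\psi'|\lesssim1$ and $|\psi''|\lesssim k$. Bounded variation of $\Theta'$ and $\Theta''$ gives $\sum_j(|\phi_t|+|\phi_{tt}|)\lesssim1$. Also $|\phi_s|,|\phi_{ts}|\lesssim1$ and $|\phi_{ss}|\lesssim k$.

Let $e_j$ be the coordinate vectors. The gradient $\sum_j(\phi_t\nabla t_j+\phi_se_j)$ has norm $\lesssim\sqrt k$. The Hessian is
$$\sum_j\Big[\phi_{tt}\nabla t_j\nabla t_j^\top+\phi_t\nabla^2t_j+\phi_{ss}e_je_j^\top+\phi_{ts}\big(e_j\nabla t_j^\top+\nabla t_je_j^\top\big)\Big].$$
The first three sums have norm $\lesssim k$. The matrix $\sum_j\phi_{ts}e_j\nabla t_j^\top$ has $k$ rows of norm $\lesssim\sqrt k$, so its norm is also $\lesssim k$. The chain rule gives the bounds for $P$. ∎

### C.4 Proof of Theorem 5.2

Let $n=\lfloor1/\gamma\rfloor$ and $N=nk$. Split $x\in\mathbb R^N$ into blocks $x^1,\dots,x^n\in\mathbb R^k$, and write $P_b=P(x^b)$. Define gates $g_1=1$ and $g_b=S(z(x^{b-1})-2)$, and set
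$$E_b=5-g_b\big(5-\pi(5-P_b)\big),\qquad F=W+\sum_{b=1}^nE_b .$$
Since $P\ge-\frac12$, we have $E_b\in[0,5]$. Since $z(\mathbf 1)=20\Lambda$, we have $F(\mathbf 1)=0$.

*Quasar-convexity.* As $\mathcal Dg_b\ge0$, we have $-\mathcal DE_b\ge g_bS(5-P_b)\,\mathcal DP_b$. Wherever $S(5-P_b)>0$, we have $z(x^b)\le10$. By Lemma C.2, it follows that $-\mathcal DE_b\ge5g_bS(5-P_b)$, up to a loss of at most $7$ if block $b$ has a coordinate $\le-2\eta$. Inequality (6) pays for these losses, so
$$-\mathcal DF\ge W+5\sum_bg_bS(5-P_b).$$

Note that $P_{b-1}>4$ implies $g_b=1$. If some $P_b\le4$, the first such block gives $-\mathcal DF\ge W+5\ge F/n\ge\gamma F$. Otherwise all gates equal $1$ and $E_b=\pi(5-P_b)\le S(5-P_b)$, so $-\mathcal DF\ge F$.

*Splitting.* Let $\rho(t)=t\,S(3-\sqrt k|t|)$. Give each label $(b,j)$ an independent uniform owner in $\{2,\dots,M\}$, and set
$$Y_{b,j}(x)=-100\,g_b\,w_j(x^b)\,\rho(x_j^b).$$
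The constant $100$ equals $\Lambda/(8\ell)$. Let $Y^{(i)}$ be the sum of the terms owned by client $i$. Define
$$F_1=F-\sum_{b,j}Y_{b,j},\qquad F_i=F_1+MY^{(i)}\quad(i\ge2).$$
These functions average to $F$.

*Smoothness and similarity.* Call $(b,j)$ *live* at $x$ if $|x_j^b|\le3/\sqrt k$ and the interval $[t_j,t_{j-1}]$ of block $b$ meets $[0,1]$. If $(b,j)$ is not live, then $Y_{b,j}$ vanishes near $x$. Live intervals have lengths in $[\frac12,1]$ and disjoint interiors, so each block has at most six live labels.

We have $|\rho|=O(k^{-1/2})$, $|\rho'|=O(1)$ and $|\rho''|=O(\sqrt k)$. Lemma C.3 then gives $\|\nabla^2Y_{b,j}\|\lesssim\sqrt k$. Each $Y_{b,j}$ involves only blocks $b-1$ and $b$, so at most twelve live terms involve any given block. By Cauchy–Schwarz, for every vector $\xi$,
$$\sum_i\|\nabla^2Y^{(i)}\xi\|^2\le12\sum_{b,j}\|\nabla^2Y_{b,j}\xi\|^2\lesssim k\|\xi\|^2 .$$
The same argument shows that $F-F_1$ has smoothness $\lesssim\sqrt k$. A variance is at most the corresponding second moment, so the mean-square constant in Assumption 3 is $\lesssim\sqrt{Mk}$.

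Each $E_b$ involves two consecutive blocks, so $F$ and $F_1$ have smoothness $\lesssim k$. All these functions vanish near $\mathbf 1$, and Lemma C.1 transfers the bounds to the $f_i$.

*Information.* Let $k_1=k/(10\Lambda)$. The simulator maintains a frontier block $b$, initially $1$. All columns of earlier blocks have been requested, none of later blocks, and fewer than $k_1$ of block $b$.

On a named query $x$ by client $i$, it considers the unrequested labels of block $b$ that are live at $(U^\top x)_A$. For each one it *tests* whether $i$ is the owner, and requests the column if so. It then answers the query. If block $b$ now has at least $k_1$ requested columns, it requests the rest of the block and advances the frontier. Server queries cause no tests. The simulator stops if the frontier passes $\lceil n/2\rceil$.

We check that the answers in a clean run are exact.

- The functions $a$, $\psi_l$ and the summands of $W$ are constant on $(-\eta,\eta)$. So $z,t_j,w_j,m_l,W$ and liveness do not depend on unrequested coordinates.
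- We have $z<2$ in block $b$ and in all later blocks. So all later gates vanish.
- We have $P_b<\frac52$, so $E_b=5-g_b(P_b+\frac12)$. An unrequested coordinate $x_j^b$ therefore enters $F_1$ only through $-100g_bw_j\,(c_{2\eta}(x_j^b)-\rho(x_j^b))$, which is zero.
- A label of block $b$ that client $i$ owns and that remains unrequested is not live, so its term vanishes nearby.

Hence $F_i(x')=F_i(x'_A)$ near $U^\top x$, as required.

*Counting successful tests.* Fix $U$ and the algorithm's random bits. Since $Y_{b,j}(x_A)=0$ for $(b,j)\notin A$, the simulation depends on the owner of an unrequested label only through the tests. That owner is therefore conditionally uniform among the clients not yet tested for it.

In $T$ rounds there are at most $6(M-1)KT$ tests. A test on a label with fewer than $(M-1)/2$ earlier tests succeeds with probability at most $2/(M-1)$. At most $12KT$ labels receive $(M-1)/2$ or more tests, and each succeeds at most once. So the expected number of successes is at most $24KT$.

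Moving the frontier past $\lceil n/2\rceil$ takes at least $nk_1/2$ successes. If $T\le nk_1/(480K)$, this has probability at most $1/10$. Otherwise, at a named output of a clean run, at least $n/2$ blocks have $E_b\ge2$. We also have $F(0)\ge n$. By Lemma C.1(ii), the error is at least $n$ with probability at least $1-\frac1{20}-\frac1{20}-\frac1{10}=\frac45$.

*Scaling.* Take $\alpha=2\epsilon/n$. The expected error then exceeds $\epsilon$ for some fixed $U$ and owners. The scaled instance has server smoothness $\lesssim\epsilon k^2/R^2$ and similarity constant $\lesssim\epsilon\sqrt M\,k^{3/2}/R^2$. These are at most $L$ and $\delta$ for $k=\lfloor k_*/\log^Ck_*\rfloor$, where $C$ is a large absolute constant. Hence every $\epsilon$-accurate algorithm has
$$T>\frac{nk}{4800\Lambda K}\ge\frac{c_0\,k_*}{\gamma K\log^{C_0}k_*}.\qquad∎$$
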